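# Analysis and Online Estimation of Stochastic Competing Viruses on Large Sparse Undirected Networks at Any Fixed Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ competing SIS viruses that spread as a continuous-time Markov process on $n$ nodes, all observed without error once every $h$ time units. The period $h$ is fixed but need not be small. Each virus has its own unknown graph, assumed undirected, connected, and of bounded degree, and its own heterogeneous rates, which lie between known positive bounds. For every $h$ and all sufficiently large $n$, a polynomial-time online estimator recovers every graph exactly, with high probability, once each virus has been seen at each node $N\ge C\log n$ times. If the infection rates are symmetric, or depend only on the receiving node, it also recovers all rates with error $O(\sqrt{\log(nN)/N})$. No stationarity or genericity is assumed. When $N$ is proportional to the number of snapshots and polynomial in $n$, even continuous observation cannot improve these orders. For known, strongly connected, directed networks of any size, we show that node-dependent rates are identifiable at every $h$. The constants depend on $h$ and are very large.

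## I. Introduction

Diseases, opinions, and products spread in continuous time, but they are recorded weekly or yearly. Between two records a node may be infected, pass the infection on, heal, and be taken over by a competitor. To use a spread model on such data, one needs to know whether the snapshots determine the process that produced them.

Paré, Vrabac, Sandberg, and Johansson [1], building on [2], approached sampled data through an Euler discretization of the mean-field competing virus model. They gave rank conditions for identification on known networks from noiseless data. They also proposed an online estimator and asked how its estimates improve as noisy data accumulate. Network reconstruction for deterministic single-virus models is studied in [3], [4]. For stochastic SIS spread, [5] recovers the graph of a stationary discrete-time chain in which infection crosses at most one edge per observation, with a sample bound at least linear in $n$. The continuous-time method of [6] finds high-degree nodes, given every transition time.

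Slow sampling raises two further difficulties. Discrete-time approximations become biased [7]. Moreover, different generators can have the same sampled transition matrix [8]. This is called *aliasing*, and it is usually excluded by bounding the sampling period [9], [10]. Related results on learning local quantum generators also use short times [11], [12]. Long times are treated in [13], for random Hamiltonians and up to scale.

We work with the exact stochastic process and place no upper bound on the sampling period. Our main result, Theorem 4, concerns large, connected, undirected networks with bounded degrees and rates. It recovers the graphs once each virus has been seen logarithmically often at each node. For symmetric or node-dependent infection rates, it also answers the question of [1] for this process, with an error bound that holds uniformly in time. We know of no earlier result that identifies these rates at every sampling period and every parameter value.

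The main idea is that distance can replace fast sampling. An infection that travels a large distance $r$ in one period spends about $h/r$ on each of its last steps. The snapshot near its endpoint therefore reveals the dynamics over a short, known time.

Several tools come from elsewhere. Commutation of a generator with its transition operator was used for inference in [14] and [13]. The covariance argument in Lemma 3 is due to Grimmett and Piza [15]. Exhaustive conditioning on small sets appears in [16], and Newton iteration in the maximum norm in [11].

Section II introduces the model. Section III analyzes what the sampled transition probabilities determine. Section IV constructs the estimator and proves the lower bounds.

### A. Notation

Let $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and the operator norms it induces. We abbreviate $\{i\}$ by $i$, $\{i,j\}$ by $ij$, $S\cup\{l\}$ by $S+l$, and $S\setminus\{i\}$ by $S-i$. Adjacency is written $i\sim j$. The derivative with respect to the rates in direction $V$ is $D(\cdot)[V]$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $m$, $h$, and the bounds $a,b,d$ below.

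## II. Competing Virus Model

The state is $\xi\in\{0,1,\dots,m\}^n$, where $0$ means healthy. For each $k\in[m]$, node $i$ jumps

$$0\to k\ \text{ at rate }\sum_j\beta^k_{ij}\mathbf 1\{\xi_j=k\},\qquad k\to0\ \text{ at rate }\delta^k_i.\tag{1}$$

This is a heterogeneous multitype contact process. Its mean-field approximation is the continuous-time model of [1]. We collect all rates in a vector $\theta$.

**Assumption 1.** There are known constants $d\ge2$ and $0<a<b$ such that the following holds for each $k$. There is a connected undirected simple graph $G^k$ on $[n]$, with degrees at most $d$, such that $\beta^k_{ij}\in[a,b]$ on its edges and $\beta^k_{ij}=0$ otherwise. Also, $\delta^k_i\in[a,b]$ for all $i$.

The next assumption is needed for the rates but not for the graphs.

**Assumption 2.** One of the following holds, and it is known which.

- **(S)** $\beta^k_{ij}=\beta^k_{ji}$ for all $i,j,k$.
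- **(N)** $\beta^k_{ij}=\beta^k_i$ for every $k$ and every edge $ij$ of $G^k$.

Case (N) is the heterogeneous parametrization of [1] on an unweighted graph.

**Assumption 3.** The snapshots $\xi[0],\xi[1],\dots$ are divided into consecutive records whose lengths are fixed in advance. A single infinite record is allowed. Each record is a trajectory of (1) sampled with known period $h$. Its first state is arbitrary and may depend on earlier snapshots.

We measure excitation by the observable count

$$N_t=\min_{i,k}\#\{u\le t-2:\ \xi_i[u]=k,\text{ and }u,\,u+2\text{ lie in the same record}\}.$$

Some such condition is necessary, since $\delta_i^k$ has no effect unless virus $k$ visits node $i$.

**Remark 1.** Applied to node-level data from (1), the least-squares method of [1] estimates $h\delta_i^k$ by the fraction of snapshots with $\xi_i=k$ that are followed by $\xi_i\ne k$. Each such change has conditional probability at most $1-e^{-h\delta_i^k}<h\delta_i^k$. That method is therefore inconsistent for (1) at every $h>0$.

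From now on we rescale time so that $h=1$, which replaces $a,b$ by $ha,hb$. We first record that one period of the process is approximately local.

Fix graphs of degree at most $d$, a virus $k$, and a set $S$ of at most three nodes. Let $F(\theta,x)$ be the probability that every node of $S$ carries $k$ at time $1$, starting from state $x$. Let $\mathcal B_L(S)$ be the set of nodes within distance $L$ of $S$ in the union of the graphs. Define $F_L$ like $F$, after deleting all nodes outside $\mathcal B_L(S)$.

**Lemma 1.** *For rates in $[a,b]$, the first and second derivatives of $F$ and $F_L$ in $\theta$ have norm at most $C$. Moreover,*

$$|F-F_L|+\|DF-DF_L\|\le C/L.$$

*Proof.* For each virus, attach a Poisson clock of rate $b$ to each directed edge and to each node. Accept a ring with probability equal to the corresponding rate divided by $b$. An accepted ring performs the infection or healing if the current state permits it.

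Explore backward from time $1$, with the nodes of $S$ initially active. Record every ring aimed at an active node. If it is an infection ring, activate its source. The recorded set $\Lambda$ does not depend on $\theta$ or $x$. Each node is the target of at most $m(d+1)$ clocks, so $3+|\Lambda|$ is dominated by a linear birth process of rate $m(d+1)b$ started from three. Thus $\mathbb E|\Lambda|^2\le C$.

Given the rings, the probability of interest is affine in the acceptance probability of each ring in $\Lambda$, does not depend on the others, and lies in $[0,1]$. Its first and second derivatives in $\theta$ therefore have norms at most $|\Lambda|/b$ and $2|\Lambda|^2/b^2$. The same bounds hold in the restricted network. The two explorations coincide if $|\Lambda|<L$, and $\mathbb E[|\Lambda|\mathbf 1\{|\Lambda|\ge L\}]\le C/L$. ∎

## III. Analysis

A virus that is absent stays absent. In this section we therefore consider one virus, drop the index $k$, and identify a state with its infected set $I$.

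For a matrix $v$ with zero diagonal and a vector $w$, put $V=(v,w)$ and

$$Q_Vf(I)=\sum_i\sum_{j\in I}v_{ij}\,[f(I+i)-f(I)]+\sum_{i\in I}w_i\,[f(I-i)-f(I)].$$

The generator is $Q=Q_\theta$, and the sampled transition matrix is $P=e^Q$. For nonempty $S$, let $f_S(I)=\mathbf 1\{S\subseteq I\}$ and

$$M(I,S)=Pf_S(I).$$

We use the graphical representation [17]. On the time interval $[0,1]$, place independent Poisson *arrows* from $j$ to $i$ at rate $\beta_{ij}$ and *marks* at $i$ at rate $\delta_i$. Node $j$ *reaches* $i$ if a path leads from $(j,0)$ to $(i,1)$, moving forward in time and along arrows while avoiding marks. Then $M(I,S)$ is the probability that each node of $S$ is reached from $I$. Under (S), time reversal gives $M(j,i)=M(i,j)$.

### A. Known Networks

For an initial state consisting of one node $s$, the definition of $Q_V$ gives

$$PQ_Vf_S(s)=\sum_{i\in S}\Big(\sum_l v_{il}\,[M(s,S-i+l)-M(s,S+l)]-w_iM(s,S)\Big),\tag{2}$$

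$$Q_VPf_S(s)=\sum_l v_{ls}\,[M(sl,S)-M(s,S)]-w_sM(s,S).\tag{3}$$

Let $\Gamma_V(s,S)$ be (2) minus (3). It is linear in $V$, and $\Gamma_\theta=0$ because $PQ=QP$.

**Lemma 2.**

*(i) If $v_{il}=\rho_i\beta_{il}$ for all $i,l$, then*

$$\Gamma_V(i,i)=\sum_l\omega_{il}(\rho_i-\rho_l),\qquad \omega_{il}=\beta_{li}\,[M(il,i)-M(i,i)].$$

*(ii) For $j\ne i$, $\Gamma_V(j,ij)$ equals $-w_iM(j,ij)$ plus a linear combination of the entries $v_{il},v_{jl},v_{lj}$ with bounded coefficients.*

*Under Assumption 1, $\omega_{il}\ge c$ for $l\sim i$, and $M(j,ij)\ge c$ for $j\sim i$.*

*Proof.* In (i) the healing terms cancel, leaving $\rho_iX_i-\sum_l\omega_{il}\rho_l$ with $X_i$ independent of $V$. Taking $V=\theta$ shows that $X_i=\sum_l\omega_{il}$. In (ii) the terms containing $w_j$ cancel.

The difference $M(il,i)-M(i,i)$ is the probability that $l$ reaches $i$ but $i$ does not. This happens if no arrow leaves $i$, node $i$ has a mark in the first half of the period and none in the second, $l$ has no mark, and an arrow leads from $l$ to $i$ in the second half. For $M(j,ij)$, it suffices to have an arrow from $j$ to $i$ and no mark at either node. Both events have probability at least $c$. ∎

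These identities exclude aliasing for the parametrization used in [1]. Assumptions 1 and 2 are not needed here.

**Theorem 1.** *Let $n\ge2$ and $\beta^k_{ij}=\beta^k_iA^k_{ij}$, where each $A^k$ is a known irreducible nonnegative matrix with zero diagonal, and $\beta_i^k,\delta_i^k>0$. For every known $h>0$, the sampled transition matrix of (1) determines all $\beta^k_i$ and $\delta^k_i$.*

*Proof.* Consider one virus, and suppose that $\theta$ and $\theta'$ give the same $P$. Both generators commute with $P$, so $V=\theta'-\theta$ satisfies $\Gamma_V=0$. It has the form required in Lemma 2(i).

We have $\omega_{il}>0$ whenever $\beta_{li}>0$. Indeed, $i$ may heal before sending any arrow and then be reached from $l$ along a directed path. By Lemma 2(i), the set on which $\rho_i$ is largest contains the out-neighbors of each of its nodes. Hence $\rho_i$ is a constant $\rho$.

Since $M(j,ij)>0$, Lemma 2(ii) applied to $V-\rho\theta$ gives $V=\rho\theta$. Thus $e^{(1+\rho)Q}=e^Q$ with $1+\rho>0$. From a nonempty state, the probability of having reached the healthy state is strictly increasing in time. Therefore $\rho=0$. ∎

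### B. Distant Sources

We now let the graph be unknown and impose Assumption 1. Fix an integer $\Delta$, on which constants in this subsection may depend. All $o(\cdot)$ terms refer to $r\to\infty$ and are uniform over the networks.

We use three facts about a Poisson process $\Pi$ with finite intensity measure $\mu$ [18, Chs. 4, 19, 20].

- **(P1)** The expected number of $q$-tuples of distinct points in a set is its $\mu^q$-measure.
- **(P2)** For bounded $g$, if $\mu$ is multiplied by $\tau$, then the derivative of $\mathbb Eg$ at $\tau=1$ equals
$$\int\mathbb E[g(\Pi+x)-g(\Pi)]\,\mu(dx)=\operatorname{Cov}(|\Pi|,g)=\mathbb E\sum_{x\in\Pi}[g(\Pi)-g(\Pi-x)].$$
- **(P3)** Square-integrable increasing functions of $\Pi$ have nonnegative covariance.

The next lemma shows that, far from the source, the unobserved time derivative is asymptotically a known multiple of the observed probability.

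**Lemma 3.** *Let $S$ consist of one node, or of two nodes at distance at most $\Delta$, and let $r=\operatorname{dist}(s,S)$. Then*

$$c^{r+1}/r!\le M(s,S)\le C^{r+1}/r!,\tag{4}$$

$$PQf_S(s)=(1+o(1))\,r\,M(s,S).\tag{5}$$

*Proof.* A *chain* is a sequence of arrows with increasing times, each starting at the node where the previous one ends. By (P1), the expected number of chains of $q$ arrows from a given node is at most $(db)^q/q!$. This gives the upper bound in (4).

For the lower bound, take a walk of length $q\le r+\Delta$ from $s$ that visits all of $S$. Require that its nodes have no marks and that its $u$th step has an arrow during $((u-1)/q,u/q)$. This has probability at least $c^{q+1}q^{-q}$, which gives (4).

Let $\mathcal E$ be the event that $s$ reaches all of $S$. The left side of (5) is the derivative of $\mathbb P(\mathcal E)$ when all intensities are scaled. We treat marks and arrows separately, using (P2).

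On $\mathcal E$, fix one path to each node of $S$. An added mark can destroy $\mathcal E$ only by hitting one of these paths. The marks therefore contribute a number in $[-2b\,\mathbb P(\mathcal E),0]$. The arrows contribute

$$\operatorname{Cov}(Z,\mathbf 1_{\mathcal E})=\mathbb E[Z^*\mathbf 1_{\mathcal E}],$$

where $Z$ counts all arrows and $Z^*$ counts those whose individual deletion destroys $\mathcal E$.

*Upper bound.* The event $\mathcal E$ is witnessed by a chain from $s$ together with a disjoint, possibly empty, chain branching from it. Every arrow counted by $Z^*$ belongs to this fork. By (P1), the expected number of forks with $q$ arrows is at most

$$\sum_{q_1+q_2=q}(q_1+1)\frac{(db)^q}{q_1!\,q_2!}\le(q+1)\frac{(2db)^q}{q!}.$$

Summing over $q\ge r+u$ and using (4) gives $\mathbb P(Z^*\ge r+u\mid\mathcal E)\le C^{r+u}r^{-u}$. For a large constant $C'$, the sum of these bounds over $u\ge C'r/\log r$ is $O(1)$. Hence $\mathbb E[Z^*\mid\mathcal E]\le r+O(r/\log r)$.

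*Lower bound.* Let $H$ be the least number of arrows that must be added along edges to create a chain of $r$ arrows from $s$. Then $H=0$ on $\mathcal E$. Adding an arrow lowers $H$ by at most one, so $Z+H$ is increasing in the arrows. So is $\mathbb P(\mathcal E\mid\text{arrows})$. By (P3),

$$\operatorname{Cov}(Z,\mathbf 1_{\mathcal E})\ge-\operatorname{Cov}(H,\mathbf 1_{\mathcal E})=\mathbb E[H]\,\mathbb P(\mathcal E).$$

If $H\le r-u$, some walk of length $r$ from $s$ already has time-ordered arrows on $u$ of its steps. This has probability at most $d^r2^rb^u/u!$. For $u=\lceil C'r/\log r\rceil$ with $C'$ large, that bound is at most $1/r$. Thus $\mathbb EH\ge r-O(r/\log r)$, which proves (5). ∎

For a fixed source $s$, write $p_S=M(s,S)$ and $\sigma_{ij}=p_i+p_j$.

**Lemma 4.** *Let $i\ne j$, $\operatorname{dist}(i,j)\le\Delta$, and $|\operatorname{dist}(s,i)-r|\le\Delta$. Then:*

*(a)* $\sum_l\beta_{il}p_l=(1+o(1))\,rp_i$. *In particular, $p_l=O(rp_i)$ for $l\sim i$.*

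*(b)* $p_{ij}=O(\sigma_{ij}/r)$.

*(c)* $p_{lj}=\beta_{jl}p_l/r+o(\sigma_{ij})$ *for $l\sim i$, $l\ne j$.*

*(d)* $rp_{ij}=\beta_{ij}p_j+\beta_{ji}p_i+\dfrac2r\sum_l\beta_{il}\beta_{jl}p_l+o(\sigma_{ij})$.

*Proof.* Take $V=\theta$ in (2). The negative terms total $O(p_S)$. Hence (5) gives (a) and

$$(1+o(1))\,rp_{ij}=\beta_{ij}p_j+\beta_{ji}p_i+\sum_{l\ne j}\beta_{il}p_{lj}+\sum_{l\ne i}\beta_{jl}p_{il}.\tag{6}$$

Since $p_{lj}\le p_j$ and $p_{il}\le p_i$, this proves (b). These statements also hold for nearby pairs, after enlarging $\Delta$.

For (c), apply (6) to the pair $lj$:

$$(1+o(1))\,rp_{lj}=\beta_{jl}p_l+O(p_j)+\sum_{q\ne l}\beta_{jq}p_{lq}.$$

In the last sum, $l\sim i$ and $q\sim j$. Thus (a) and (b) give $p_{lq}=O((p_l+p_q)/r)=O(\sigma_{ij})$. Dividing by $r$ and using $p_{lj}\le p_j$ proves (c).

Finally, substitute (c), and its counterpart with $i$ and $j$ exchanged, into (6). By (b), the error on the left is $o(\sigma_{ij})$. This proves (d). ∎

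We can now read the network from the sampled probabilities. Put $\kappa_{ij}=p_{ij}/\sigma_{ij}$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $s,i,j,r$ be as in Lemma 4. Let $\mathcal N$ contain all neighbors of $i$ and lie within distance $\Delta$ of $i$. Then*

$$r\Big(\kappa_{ij}-\frac{2}{\sigma_{ij}}\sum_{l\in\mathcal N\setminus\{i,j\}}\kappa_{il}\kappa_{jl}\,p_l\Big)=\frac{\beta_{ij}p_j+\beta_{ji}p_i}{p_i+p_j}+o(1).\tag{7}$$

*Proof.* Put $\tilde\beta_{il}=r\kappa_{il}$, which is bounded by Lemma 4(b). Parts (a) and (d), applied to the pair $il$, give

$$(\tilde\beta_{il}-\beta_{il})\,p_l=O(p_i)+o(p_l).$$

The same holds with $j$ in place of $i$. Also $\tilde\beta_{jl}p_l\le rp_{jl}\le rp_j$ and $\beta_{il}p_l=O(rp_i)$. Therefore

$$(\tilde\beta_{il}\tilde\beta_{jl}-\beta_{il}\beta_{jl})\,p_l=\tilde\beta_{jl}\,[O(p_i)+o(p_l)]+\beta_{il}\,[O(p_j)+o(p_l)]=o(r\sigma_{ij}).$$

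The set $\mathcal N$ has bounded size, so (7) follows from Lemma 4(d). ∎

The fraction on the right of (7) is zero on non-edges and at least $a$ on edges. Under (S) it equals $\beta_{ij}$.

### C. Stability

High accuracy in (7) requires very rare events, so we will use it only for a rough estimate. The following theorem allows that estimate to be refined using events of bounded range.

Call $V=(v,w)$ *admissible* if $v$ is supported on the edges and obeys the same constraint, (S) or (N), as $\beta$. Let $\mathcal T_R$ be the set of pairs $(I,S)$ such that $I$ is a node or an edge, $1\le|S|\le3$, and any two nodes of $I\cup S$ are within distance $R$.

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $R$, $n_1$, and $\gamma>0$ such that, for $n\ge n_1$ and every admissible $V$,*

$$\max_{(I,S)\in\mathcal T_R}|DM(I,S)[V]|\ge\gamma\|V\|.\tag{8}$$

*Proof.* Normalize $\|V\|=1$, and let $\eta$ be the left side of (8). We choose $L$ large, then $r$ large, and put $R=2r$. We take $n_1$ so large that every node has another node at distance $r+1$. We will reach a contradiction if $\eta$ is below a positive constant depending on $L$ and $r$. In particular, by (4), we may assume that $\eta\le1/L$ and that $\eta\le M(s,i)/r$ whenever $\operatorname{dist}(s,i)\le R$.

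Differentiating $PQ=QP$ gives $PQ_V-Q_VP=Q\dot P-\dot PQ$, where $\dot P=DP[V]$. Expanding the right side as in (2) and (3) shows that

$$|\Gamma_V(s,S)|\le C\eta\tag{9}$$

whenever $|S|\le2$ and $S+s$ has diameter less than $R$.

On edges, put $\rho_{ij}=v_{ij}/\beta_{ij}$. Let $\rho^*$ be a value of largest modulus, attained at a receiving node $i_0$. Replacing $V$ by $-V$ if necessary, assume $\rho^*\ge0$. We first show that

$$|\rho_{ij}-\rho^*|\le1/L\quad\text{on all edges inside }\mathcal B_{L+2}(i_0).\tag{10}$$

*Case (N).* Here $\rho_{ij}=\rho_i$. The numbers $g_i=\rho^*-\rho_i$ are nonnegative, and $g_{i_0}=0$. Lemma 2(i) and (9) give $g_l\le C(g_i+\eta)$ for $l\sim i$. Induction on the distance from $i_0$ proves (10) for small $\eta$.

*Case (S).* Let $ij$ be an edge and $s$ a node at distance $r+O(L)$ from it. In this case all asymptotics are for fixed $L$. Define

$$\nu_S=\frac1r\sum_l v_{ls}M(l,S).$$

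Symmetry and Lemma 4(a), with $i$ as the source, give $M(l,i)=O(rp_i)$ for $l\sim s$. Hence $\nu_i=O(p_i)$.

For a single target, $0\le M(sl,i)-M(l,i)\le p_i$. Thus (2), (3), and (9) give

$$r\nu_i=\sum_l v_{il}p_l+O(p_i).\tag{11}$$

Now suppose that $s$ and $l$ together reach both $i$ and $j$, but neither does so alone. Then there are two disjoint chains of length at least $r-O(L)$, one from each source. By (P1) and (4), this has probability $o(p_i)$. Consequently,

$$0\le M(sl,ij)-M(l,ij)\le p_{ij}+o(p_i)=o(\sigma_{ij}).$$

Using (2), (3), (9), and Lemma 4(c), we obtain

$$r\nu_{ij}=v_{ij}\sigma_{ij}+\frac1r\sum_l(v_{il}\beta_{jl}+v_{jl}\beta_{il})\,p_l+o(\sigma_{ij}).\tag{12}$$

On the other hand, apply Lemma 4(d) with each neighbor $s'$ of $s$ as the source, and sum with weights $v_{s's}/r$. This gives

$$r\nu_{ij}=\beta_{ij}(\nu_i+\nu_j)+\frac2r\sum_l\beta_{il}\beta_{jl}\nu_l+o(\sigma_{ij}).\tag{13}$$

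Put $\chi_{ij}=v_{ij}\sigma_{ij}-\beta_{ij}(\nu_i+\nu_j)$. Comparing (12) and (13),

$$\chi_{ij}=-\frac1r\sum_l\Big[\beta_{jl}(v_{il}p_l-\beta_{il}\nu_l)+\beta_{il}(v_{jl}p_l-\beta_{jl}\nu_l)\Big]+o(\sigma_{ij}).\tag{14}$$

Only common neighbors $l$ of $i$ and $j$ contribute. Since $p_l$, $\nu_l$, and $p_j$ are all $O(rp_i)$, equation (14) first gives $\chi_{ij}=o(rp_i)$. This bound applies equally to the edge $il$, so

$$v_{il}p_l-\beta_{il}\nu_l=\chi_{il}+O(p_i)=o(rp_i).$$

The same holds with $j$ in place of $i$. Substituting back into (14) improves the bound to $\chi_{ij}=o(\sigma_{ij})$. That is,

$$\rho_{ij}\sigma_{ij}=\nu_i+\nu_j+o(\sigma_{ij}).\tag{15}$$

Let $U$ be the symmetric matrix with entries $U_{is}=M(s,i)$. Then $r\nu_i=(Uv)_{is}$, and (11) reads

$$(Uv)_{is}=(vU)_{is}+O(U_{is}).$$

Fix an edge $e'$ at distance $r$ from $i_0$, and let $e$ be any edge inside $\mathcal B_{L+2}(i_0)$. Write $\mathbf 1_e$ for the indicator vector of the endpoints of $e$, and put $\lambda=\mathbf 1_e^\top U\mathbf 1_{e'}>0$. Sum (15) for the edge $e$ over the two sources in $e'$, and then exchange the roles of the edges. Since $U$ and $v$ are symmetric,

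$$r\rho_e\lambda=\mathbf 1_e^\top Uv\,\mathbf 1_{e'}+o(r\lambda),\qquad r\rho_{e'}\lambda=\mathbf 1_e^\top vU\,\mathbf 1_{e'}+o(r\lambda).$$

The main terms differ by $O(\lambda)$. Hence $\rho_e=\rho_{e'}+o(1)$ for every such $e$, which proves (10) for large $r$.

*Completion of both cases.* From here on, the constants do not depend on $L$ or $r$. Put $V'=V-\rho^*\theta$. Then $\|V'\|\le C$ and $\Gamma_{V'}=\Gamma_V$. By (9), (10), and Lemma 2(ii), every coordinate of $V'$ inside $\mathcal B_L(i_0)$ has modulus at most $C/L$.

By Lemma 3, there is a constant distance such that a node $z$ at that distance from $i_0$ satisfies

$$DM(z,i_0)[\theta]=PQf_{i_0}(z)\ge c.$$

Lemma 1 gives $|DM(z,i_0)[V']|\le C/L$. Therefore $c\rho^*\le\eta+C/L$, so every entry of $v$ has modulus at most $C/L$. Lemma 2(ii) and (9) then give the same bound for every $w_i$. For large $L$, this contradicts $\|V\|=1$. ∎

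## IV. Learning Spread Parameters

We return to $m$ viruses. The data need never contain a state with only one infected node. We therefore use snapshots that look like such a state locally.

A *pattern* $(k,I,T)$ consists of a virus $k$, a node or an edge $I$ of $G^k$, and a set $T\supseteq I$. A snapshot *shows* the pattern if the nodes of $I$ carry $k$ and the nodes of $T\setminus I$ are healthy. An *occurrence* is an index $u<t$ such that $\xi[u]$ shows the pattern and $u+1$ lies in the same record.

For $|S|\le3$, let $Y(k,I,T,S)$ be the fraction of occurrences $u$ for which all of $S$ carries $k$ in $\xi[u+1]$. Let $\bar F(\vartheta)$ be the average of $F(\vartheta,\xi[u])$ over the same occurrences. For $\alpha\in(0,1)$, put

$$\varepsilon_t=\sqrt{\frac{\log(nN_t/\alpha)}{N_t}}.$$

**Lemma 5.** *Suppose that Assumptions 1 and 3 hold and $n\ge3$. Fix $K$, and allow constants to depend on it. With probability at least $1-\alpha/2$, the following holds for all $t$ with $N_t\ge C\log(n/\alpha)$. Every pattern with $|T|\le K$ has at least $cN_t$ occurrences, and $|Y-\bar F(\theta)|\le C\varepsilon_t$ for every $S$.*

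*Proof.* Fix $s\in I$ and suppose that $\xi_s[u]=k$. The next snapshot shows the pattern if the accepted clock rings satisfy these conditions:

- There is no healing ring at $s$.
- Every node of $T-s$ has a healing ring for each virus in the first half of the period, and none in the second.
- No infection ring is aimed at $T-s$, except, when $I=sl$, exactly one for virus $k$ from $s$ to $l$ in the second half.

This event has conditional probability at least a constant $\pi>0$, whatever the state of the other nodes. Consider the indices $u$ counted for the pair $(s,k)$ in the definition of $N_t$. By the Azuma–Hoeffding inequality, the probability that the first $N$ of them exist and produce fewer than $\pi N/2$ occurrences is at most $e^{-\pi^2N/2}$. Summing over $N\ge C\log(n/\alpha)$ and the $n^{O(K)}$ patterns proves the first claim.

Along successive occurrences, the outcome indicators minus $F(\theta,\xi[u])$ are bounded martingale differences. The average of the first $z$ exceeds $\sqrt{C\log(nz/\alpha)/z}$ in modulus with probability at most $2(\alpha/(nz))^{2C}$. Sum over $z$, the patterns, and $S$, and use $z\ge cN_t$. ∎

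We can now prove the main result.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, with any sampling period $h>0$. There are constants $n_0,C$ and a randomized estimator with the following property. If $n\ge n_0$, then with probability at least $1-\alpha$, simultaneously for all $t$ with $N_t\ge C\log(n/\alpha)$:*

*(i) the estimator returns $G^1,\dots,G^m$ exactly;*

*(ii) if Assumption 2 also holds, its estimate of the rates satisfies*

$$\|\hat\theta_t-\theta\|\le C\sqrt{\frac{\log(nN_t/\alpha)}{N_t}}.$$

*Each update takes expected time polynomial in $n$ and $t$. The constants and the degree of the polynomial depend only on $a,b,d,m,h$.*

*Proof.* The estimator is recomputed whenever $N_t$ increases. We work on the event of Lemma 5, and fix the order of the constants at the end. Note that $\varepsilon_t$ is as small as we wish when the constant in $N_t\ge C\log(n/\alpha)$ is large.

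*Stage 1: single-virus probabilities.* Fix $k$. Let $K_1$ be an upper bound on $|\mathcal B_{L_1}(S)|$, and define

$$\hat M(I,S)=\min_{|T|\le K_1}\ \max_{|T'|\le K_1}Y(k,I,I\cup T\cup T',S).$$

Suppose that $T\cup T'$ contains $\mathcal B_{L_1}(S)$. On this ball, every occurrence agrees with the state in which only $I$ is infected. By Lemmas 1 and 5, $Y$ is then within $C/L_1+C_K\varepsilon_t$ of $M(I,S)$, where $C_K$ is the constant of Lemma 5.

Choosing $T$ to be the ball bounds $\hat M$ from above. For any $T$, choosing $T'$ to be the ball bounds it from below. We can therefore ensure that $|\hat M-M|\le\zeta$ for any prescribed constant $\zeta$. When $I$ is a single node, this computation needs no knowledge of the graphs.

*Stage 2: graphs and rough rates.* By (4), neighbors satisfy $M(i,j)\ge c_1$ for a constant $c_1>0$. If $\zeta\le c_1/4$, the set

$$\mathcal N_i=\{j\ne i:\hat M(i,j)\ge c_1/2\}$$

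contains all neighbors of $i$ and lies within a constant distance $\Delta$ of $i$.

Fix a large $r$. With the constants of (4), choose a node $s$ satisfying

$$\tfrac12\,c^{r+1}/r!\le\hat M(s,i)\le2\,C^{r+1}/r!.$$

For small $\zeta$, any node at distance $r$ qualifies, and one exists if $n_0$ is large. Conversely, the distance $r'$ of any qualifying node satisfies $|\log r'!-\log r!|=O(r+r')$. Hence $r'=(1+o(1))r$.

For $j\in\mathcal N_i$, evaluate the left side of (7) using $r$, $\mathcal N_i$, and $\hat M$. Replacing $r'$ by $r$ causes an error $o(1)$. For fixed $r$, all denominators are bounded below by (4), so the error from using $\hat M$ tends to zero with $\zeta$. By Theorem 2, thresholding at $a/2$ recovers $G^k$. This proves (i).

Under (S), the same expression approximates $\beta_{ij}$. Under (N), Lemma 4(a) shows that $rp_i/\sum_{l\sim i}p_l$ approximates $\beta_i$. Next choose $j\sim i$ and solve $\Gamma_\theta(j,ij)=0$ for $\delta_i$. By Lemma 2, the coefficient of $\delta_i$ is bounded away from zero. All other terms involve infection rates and probabilities that Stage 1 estimates.

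After clipping to $[a,b]$, we obtain $\theta_0$ satisfying Assumptions 1 and 2 with $\|\theta_0-\theta\|\le\varepsilon^*$, for any prescribed constant $\varepsilon^*$.

*Stage 3: refinement.* Let $\Theta$ be the set of rate vectors on the recovered graphs that satisfy Assumptions 1 and 2 and lie within $\varepsilon^*$ of $\theta_0$. It is a polytope containing $\theta$.

Take $R,\gamma$ from Theorem 3 and let $L_2\ge R$. For each $k$ and each $(I,S)\in\mathcal T_R$ in $G^k$, use the pattern $(k,I,\mathcal B_{L_2}(S))$. Stack the resulting $O(n)$ quantities into vectors $Y$, $\bar F$, and $M$.

Let $J$ be the Jacobian at $\theta_0$ of the corresponding probabilities $F_{L_2}$. Each pattern fixes the initial state on its ball, so each row of $J$ is computed from a network of bounded size. By Lemma 1, for large $L_2$ and small $\varepsilon^*$,

$$\|D\bar F(\vartheta)-J\|\le\gamma/8\quad(\vartheta\in\Theta),\qquad\|DM(\theta)-J\|\le\gamma/8.\tag{16}$$

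Theorem 3 then gives $\|JV\|\ge\frac\gamma2\|V\|$ for all admissible $V$.

Given $\theta_q$, simulate one period of (1) with rates $\theta_q$, independently from each stored snapshot. Let $\tilde F_q$ be the resulting estimate of $\bar F(\theta_q)$. Then solve the linear program

$$\theta_{q+1}\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\ \|\tilde F_q+J(\vartheta-\theta_q)-Y\|.\tag{17}$$

Perform $\lceil\log_2N_t\rceil$ iterations and return the last iterate.

Conditionally on the data and $\theta_q$, each coordinate of $\tilde F_q$ averages at least $cN_t$ independent indicators. Apply Hoeffding's inequality and sum over coordinates, iterations, and values of $N_t$. Except with probability $\alpha/2$, we have $\|\tilde F_q-\bar F(\theta_q)\|\le C\varepsilon_t$ throughout.

By (16) and Lemma 5, the objective in (17) at $\vartheta=\theta$ is at most $\frac\gamma8\|\theta_q-\theta\|+C\varepsilon_t$. Its value at $\theta_{q+1}$ is no larger. Therefore

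$$\frac\gamma2\|\theta_{q+1}-\theta\|\le\|J(\theta_{q+1}-\theta)\|\le\frac\gamma4\|\theta_q-\theta\|+2C\varepsilon_t.$$

Iterating this inequality proves (ii).

The constants are chosen in the order $(R,\gamma)$, $(L_2,\varepsilon^*)$, $r$, $\zeta$, $L_1$, $K$, and finally $n_0$ and $C$. Stage 1 examines $n^{O(K)}$ patterns. Stage 2 evaluates explicit formulas. Each iteration of Stage 3 uses $O(nt)$ expected clock rings and a linear program of size $O(n)$. This proves the running-time claim. ∎

**Corollary 1.** *Fix $h>0$ and $n\ge n_0$. Among models satisfying Assumption 1 and a given case of Assumption 2, the sampled transition matrix determines all graphs and all rates.*

*Proof.* Use records of length three, started in turn from the states in which every node carries virus $1,\dots,m$. Then $N_t\to\infty$, so the estimator converges in probability to the true parameters. Two models with the same sampled transition matrix generate data with the same law. ∎

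Finally, we show that the orders in Theorem 4 cannot be improved in general.

**Proposition 1.** *Let $n\ge8$ and $0<\varepsilon\le(b-a)/3$. Suppose that the first states of the records follow a rule that does not depend on $\theta$. Consider estimators that succeed with probability at least $2/3$ for all models satisfying Assumptions 1 and 2. Error at most $\varepsilon$ requires $t\ge c\,\varepsilon^{-2}\log n$, and exact graph recovery requires $t\ge c\log n$. Both bounds hold even if the paths between snapshots are observed.*

*Proof.* As a reference model, let every graph be the $n$-cycle and every rate equal $a$. The relative entropy between two path laws is the expected time integral of $\sum[\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda]$, where $\lambda'$ and $\lambda$ run over corresponding jump rates.

In alternative $i$, increase $\delta_i^1$ by $3\varepsilon$. Its relative entropy with respect to the reference is at most $9\varepsilon^2t/a$. An estimate with error at most $\varepsilon$ identifies $i$, so Fano's inequality gives

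$$\tfrac23\log n\le 9\varepsilon^2t/a+\log2.$$

For graph recovery, let alternative $i$ delete the $i$th edge of $G^1$. The graph remains connected, and the relative entropy is at most $at$. Fano's inequality applies in the same way. ∎

Theorem 4 matches these bounds whenever $N_t$ is proportional to $t$ and $t$ is polynomial in $n$. The records used in Corollary 1 give one example. In this regime, sampling at any fixed period costs only a constant factor compared with observing every event.

## V. Conclusion

For stochastic competing viruses on large, connected, undirected networks with bounded degrees and rates, snapshots at any fixed period determine the graphs. They also determine the rates when these are symmetric or depend only on the receiving node. Both can be learned online once each virus has been seen logarithmically often at each node.

The estimator waits for rare patterns on large neighborhoods, so its constants are far too large for direct use on a dataset such as the one in [1]. Finding the best dependence on $h$ remains open. So does excluding aliasing for small unknown networks and for arbitrary asymmetric infection rates.
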